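# A Sharp Solvability Threshold for Gaussian Inverse Singular Value Problems with Highly Multiple, Nearly Balanced Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prescribing the singular values of a real $m\times n$ matrix imposes $d$ conditions, where $d$ depends on the multiplicities. An affine family with fewer than $d$ parameters almost never contains such a matrix. We prove a converse for Gaussian basis matrices with a zero or suitably small Gaussian constant term. Suppose that $d\ge n\log n$, that the list has stable rank proportional to $m$ and gaps that are not exponentially small, and that it satisfies an explicit inequality expressing small mean curvature. Then $d$ parameters suffice with probability tending to one, and there are at least $\exp(cd^2/mn)$ real solutions. In particular, $n(n+1)/2$ is the exact dimension at which a random space of $n\times n$ matrices contains an orthogonal matrix with high probability. We also bound from below the probability that a random subspace of more than complementary dimension meets an arbitrary closed minimal submanifold of a sphere.

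**Keywords.** Inverse problem, multiple singular values, solvability, random subspace, mean curvature

**AMS subject classifications.** 15A29, 65F18, 60B20, 53C42

## 1 Introduction

Fix real $m\times n$ matrices $A_0,\dots,A_\ell$, where $m\ge n$, and set

$$A(\mathbf c):=A_0+\sum_{i=1}^{\ell}c_iA_i,\qquad \mathbf c\in\mathbb R^\ell. \tag{1}$$

Given a nonzero list $\boldsymbol\sigma^*$ with $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, the inverse singular value problem (ISVP) asks for a vector $\mathbf c$ such that $A(\mathbf c)$ has these singular values.

Chu [5] introduced the problem with $\ell=n$. Bai and Xu [1] analyzed an inexact Newton-type method for distinct positive values. They assume that a solution with nonsingular Jacobian exists, and they test the method on Gaussian basis matrices with data computed from a known solution. Later methods allow multiple or zero values [15, 18], but their convergence to a solution again requires that one exists. Existence is known for special structures [4] and for small perturbations of solvable problems [14]. For the inverse eigenvalue problem (IEP), Candogan, Soh and Chandrasekaran [2] recover a planted solution from a random affine space.

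Multiple values change the number of equations. Let the distinct positive values be $s_1>\dots>s_p$, with multiplicities $n_1,\dots,n_p$, and let $r=\sum n_j$. The number of conditions is

$$d=\sum_{j=1}^p\frac{n_j(n_j+1)}2+(m-r)(n-r). \tag{2}$$

For the IEP, Friedland, Nocedal and Overton [7] used the corresponding count to formulate the problem. Shapiro [13] and Sun and Ye [17] proved unsolvability almost everywhere for overdetermined IEPs. Over the complex numbers, parameter counts lead to generic existence theorems [8]. Over the reals a count guarantees nothing, and to our knowledge no converse was available for large multiplicities.

We prove such a converse in the *Gaussian model*. Here all entries are independent, those of $A_1,\dots,A_\ell$ are $N(0,1)$, and those of $A_0$ are $N(0,\omega^2)$ with $\omega\ge0$. Dividing $\boldsymbol\sigma^*$, $A_0$ and $\mathbf c$ by $\|\boldsymbol\sigma^*\|$, we assume throughout that $\|\boldsymbol\sigma^*\|=1$.

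The relevant quantity is the mean curvature $H$ of the surface of matrices with the given singular values, given explicitly by (4) below. We call a list *balanced* if $H=0$. Theorem 4.6 shows that the ISVP is solvable with probability tending to one when

$$\ell\ge\max\{d,\ n\log n\},\qquad \|H\|^2\log(emn/\ell)\le\gamma\ell^2.$$

Here $ms_1^2$ and $\omega^2\ell mn$ must be bounded, the gaps must be at least $e^{-mn}$, and $\gamma>0$ is a small constant. Consequently, for multiplicity patterns with $d\ge n\log n$ and $r$ proportional to $m$, there is an open set of lists whose solvability threshold is exactly $\ell=d$. One degenerate case is excluded in Corollary 5.1. Some restriction on the values is necessary (Remark 4.7). Patterns with $d<n\log n$ are not covered at $\ell=d$.

The proof bounds a second moment by an energy integral, as in the slicing theorems of Marstrand and Mattila [10]. Second moments have also been used for random real polynomial systems [16]. We control the energy through a recursion related to the monotonicity formula and to the comparison theorems of Cheng, Li and Yau [3]. The recursion shows that once close pairs of solutions are rare at one scale, small mean curvature keeps them rare at all finer scales. It also gives Theorem 3.4 on arbitrary closed minimal submanifolds, which we have not found in the literature.

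Section 2 describes the surface and its mean curvature. Section 3 sets up the second moment method, and Section 4 proves the main theorem. Section 5 gives examples, and Section 6 contains concluding remarks.

We put $N=mn$ and identify $\mathbb R^{m\times n}$ with $\mathbb R^N$. Thus $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The unit sphere is $\mathbb S^{N-1}$. We write $\Sigma=\mathrm{diag}(\boldsymbol\sigma^*)\in\mathbb R^{m\times n}$, $k=N-d$, and $\Delta=\min_j(s_j-s_{j+1})$ with $s_{p+1}=0$.

## 2 The Parameter Count and the Mean Curvature

The matrices with singular values $\boldsymbol\sigma^*$ form a compact submanifold of $\mathbb S^{N-1}$. Its connected component through $\Sigma$ is

$$\mathscr M=\{U\Sigma V^T: U\in SO(m),\ V\in SO(n)\}.$$

The tangent vectors at $\Sigma$ are $T=\Omega\Sigma-\Sigma\Omega'$ with $\Omega,\Omega'$ skew-symmetric. For $i,j\le r$,

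$$T_{ij}+T_{ji}=(\sigma_j^*-\sigma_i^*)(\Omega_{ij}+\Omega'_{ij}),\qquad T_{ij}-T_{ji}=(\sigma_i^*+\sigma_j^*)(\Omega_{ij}-\Omega'_{ij}).$$

For $i\le r<j$ we have $T_{ji}=\sigma_i^*\Omega_{ji}$ and $T_{ij}=-\sigma_i^*\Omega'_{ij}$, whenever these entries exist.

Hence the normal space in $\mathbb R^N$ consists of the block diagonal matrices with symmetric blocks of orders $n_1,\dots,n_p$ and an arbitrary last block of size $(m-r)\times(n-r)$. Its dimension is $d$, so $\dim\mathscr M=k$. Setting the undetermined combinations to zero, we can choose $\Omega,\Omega'$ linearly in $T$ with

$$\|\Omega\|,\ \|\Omega'\|\le\sqrt2\,\|T\|/\Delta. \tag{3}$$

The same equations show that, for fixed multiplicities, the volume of $\mathscr M$ is proportional to

$$\mathcal V=\prod_{j<l}(s_j^2-s_l^2)^{n_jn_l}\prod_j s_j^{n_je_j},\qquad e_j=m+n-2r+\frac{n_j-1}2 .$$

For a $k$-dimensional submanifold of $\mathbb S^{N-1}$, define the mean curvature vector $H(Y)$ by applying the Laplace–Beltrami operator to the position vector:

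$$\mathcal L\,Y=-kY+H(Y).$$

It is normal to the submanifold and orthogonal to $Y$. The submanifold is *minimal* if $H=0$.

For our surface, $H(U\Sigma V^T)=UH(\Sigma)V^T$. The matrix $H(\Sigma)$ is fixed by the stabilizer of $\Sigma$ in $O(m)\times O(n)$. It is therefore a scalar $H_j$ on the $j$th block and zero on the last block. The first variation of volume, applied to changes of $s_j$, gives $H_j=ks_j-n_j^{-1}\partial_j\log\mathcal V$. That is,

$$H_j=ks_j-\frac{e_j}{s_j}-\sum_{l\ne j}\frac{2n_ls_j}{s_j^2-s_l^2},\qquad \|H\|^2=\sum_jn_jH_j^2. \tag{4}$$

Balanced lists are the critical points of $\mathcal V$ under the normalization, as in the general theory of Hsiang and Lawson [9].

**Lemma 2.1** *Fix the multiplicities and suppose $e_p>0$, which fails only if $m=n=r$ and $n_p=1$. There is exactly one balanced list. It satisfies $s_1^2\le48/r$ and $\Delta\ge1/(2nN)$.*

**Proof:** Put $x_j=s_j^2$. On the set $x_1>\dots>x_p>0$, $\sum n_jx_j=1$, the function $\log\mathcal V$ is strictly concave and tends to $-\infty$ at the boundary. So it has exactly one critical point.

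Let $y_i=r^{-1}\sum_jn_jx_j^i$, so that $y_0=1$. The identity $\sum_jn_jH_js_j^{2i-1}=0$ and the bound $e_j\le2m$ give

$$ky_i\le2my_{i-1}+r\sum_{u=0}^{i-1}y_uy_{i-1-u}\le3m\sum_{u=0}^{i-1}y_uy_{i-1-u}.$$

Comparison with the Catalan numbers yields $y_i\le(12m/k)^i$, and hence $x_1\le12m/k$. By (2), $k\ge r(m-1)/2$, so $x_1\le48/r$.

Finally, $\sum_{j\le u}n_jH_j/s_j=0$ reads

$$k\sum_{j\le u}n_j=\sum_{j\le u}\frac{n_je_j}{x_j}+\sum_{j\le u<l}\frac{2n_jn_l}{x_j-x_l}.$$

Thus $x_u-x_{u+1}\ge2/(kn)$ for $u<p$, and $x_p\ge1/(2kn)$. Since $s_j\le1$, the bound on $\Delta$ follows. □

Let $\ell\le N$, and let $\mathscr A=\{A(\mathbf c)\}$. In the Gaussian model $\mathscr A$ has dimension $\ell$ almost surely, and its law is invariant under $O(N)$. Conditionally on $a=\mathrm{dist}(0,\mathscr A)$, we can write $\mathscr A=Q\mathscr A_a$. Here $\mathscr A_a$ is a fixed affine space at distance $a$ from the origin, and $Q$ is Haar distributed on $O(N)$. For $a<1$, let $S_a=\mathscr A_a\cap\mathbb S^{N-1}$, a sphere of dimension $\ell-1$.

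The following is the standard half of the threshold.

**Lemma 2.2** *In the Gaussian model, if $\ell<d$, the ISVP almost surely has no solution. If $\ell=d$, every solution is almost surely regular: the normal components of $A_1,\dots,A_d$ at the solution are linearly independent.*

**Proof:** We may assume $a<1$. The map $(Q,x)\mapsto Qx$ from $O(N)\times S_a$ to $\mathbb S^{N-1}$ is a submersion. So the pairs for which $Qx$ has the given singular values form a manifold of dimension $\dim O(N)+\ell-d$. Apply Sard's theorem to its projection onto $O(N)$. For $\ell=d$ this gives transversality inside the sphere. Since $a<1$, it is equivalent to transversality of $\mathscr A$ in $\mathbb R^N$. □

For distinct positive values, regularity is the nonsingularity of the Jacobian assumed in [1].

## 3 The Second Moment Method

In this section $\mathscr M$ is any closed submanifold of $\mathbb S^{N-1}$ of dimension $k=N-d\ge1$, and $2\le\ell\le N$.

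Let $X,Y$ be independent and uniformly distributed on $\mathscr M$. Fix $0<\delta\le1$. Choose $X'$ and $Y'$ independently and uniformly from the spherical caps of Euclidean radius $\delta$ about $X$ and $Y$. Let $\varphi$ be the density of $Y'$ with respect to the uniform probability on $\mathbb S^{N-1}$. Put

$$\tau=\langle X,Y\rangle,\quad \tau'=\langle X',Y'\rangle,\quad \mu_i=\mathbb E\tau^{2i},\quad \mu_i'=\mathbb E\tau'^{\,2i}.$$

Let $\bar\mu_i=\prod_{j<i}(2j+1)/(N+2j)$ be the corresponding moment for the whole sphere.

**Lemma 3.1** *We have $\bar\mu_i\le\mu_i'\le\min\{\mu_i,\ (3/\delta)^N\bar\mu_i\}$.*

**Proof:** The kernel $\langle x,y\rangle^{2i}$ is positive definite. It is therefore a nonnegative combination of zonal harmonics [12], and its constant term is $\bar\mu_i$. Averaging over caps fixes constants and multiplies each harmonic component of a measure by a number of modulus at most one. This gives $\bar\mu_i\le\mu_i'\le\mu_i$. The sphere can be covered by $(3/\delta)^N$ caps, so $\varphi\le(3/\delta)^N$, which gives the last bound. □

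With $dx$ the uniform probability on $S_a$, define

$$Z=\int_{S_a}\varphi(Qx)\,dx,\qquad\text{so that}\quad\mathbb EZ=1.$$

Let $p_N(t)\propto(1-t^2)^{(N-3)/2}$ be the density of the inner product of two independent uniform points of $\mathbb S^{N-1}$. Let $\nu_a$ be the corresponding density for $S_a$. In particular, $\nu_0=p_\ell$.

**Lemma 3.2** *For every measurable $w\ge0$,*

$$\mathbb E\iint\varphi(Qx)\varphi(Qy)\,w(\langle x,y\rangle)\,dx\,dy=\mathbb E\Big[w(\tau')\frac{\nu_a(\tau')}{p_N(\tau')}\Big].$$

**Proof:** Let $\Phi(t)$ be the average of $\varphi(x)\varphi(y)$ over all pairs of unit vectors with inner product $t$. The left side equals $\int w\Phi\nu_a$, and $\tau'$ has density $\Phi p_N$. □

Put $q=N-\ell$ and $\beta(x)=\Gamma(\frac{x+1}2)/\Gamma(\frac x2)$. Then

$$f(t):=\frac{p_\ell(t)}{p_N(t)}=\frac{(1-t^2)^{-q/2}}{B}=\frac1B\sum_{i\ge0}\kappa_it^{2i}, \tag{5}$$

where

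$$B=\frac{\beta(N-1)}{\beta(\ell-1)},\qquad\kappa_0=1,\qquad\kappa_{i+1}=\frac{q+2i}{2i+2}\,\kappa_i.$$

The function $\beta$ is increasing, and $\beta(x)\beta(x+1)=x/2$. Hence

$$\frac{x}{\sqrt{2(x+1)}}\le\beta(x)\le\sqrt{\frac x2}. \tag{6}$$

Let $\eta$ be the squared length of the projection of $X$ on the normal space of $\mathscr M$ in $\mathbb S^{N-1}$ at $Y$. Put $h=\langle X,H(Y)\rangle$, so that $|h|\le\|H(Y)\|\sqrt\eta$. Write $\mathbb E_iF=\mathbb E[F\tau^{2i}]/\mu_i$.

**Lemma 3.3** *For every $i\ge0$,*

$$\frac{\mu_{i+1}}{\mu_i}=\frac{2i+1}{k+2i+1}\,w_i,\qquad w_i:=1-\mathbb E_i\eta+\frac{\mathbb E_i(h\tau)}{2i+1}. \tag{7}$$

**Proof:** As a function of $Y\in\mathscr M$, $\tau$ satisfies $\|\nabla\tau\|^2=1-\tau^2-\eta$ and $\mathcal L\tau=-k\tau+h$. The divergence of $\tau^{2i+1}\nabla\tau$ has integral zero. Averaging also over $X$ gives

$$(2i+1)\,\mathbb E[\tau^{2i}(1-\tau^2-\eta)]-k\mu_{i+1}+\mathbb E[h\tau^{2i+1}]=0,$$

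which is (7). □

**Theorem 3.4** *Let $\mathscr M$ be a closed minimal submanifold of $\mathbb S^{N-1}$ of dimension $N-d\ge1$, and let $d<\ell\le N$. A uniformly distributed $\ell$-dimensional linear subspace meets $\mathscr M$ with probability at least*

$$\frac{\ell-d}{\sqrt{(\ell-d+1)(\ell-1)}}.$$

*This applies to the Gaussian ISVP with $A_0=0$ and any balanced list with $d<N$.*

**Proof:** Since $h=0$, we have $w_i\le1$. By (7), each $\mu_i$ is at most the corresponding moment for $\mathbb S^k$. Take $a=0$. By Lemmas 3.1 and 3.2 and (5),

$$\mathbb EZ^2\le\frac1B\sum_i\kappa_i\mu_i\le\frac1B\int(1-t^2)^{-q/2}p_{k+1}(t)\,dt=\frac{\beta(k)}{B\,\beta(\ell-d)}\le\frac{\beta(\ell-1)}{\beta(\ell-d)}.$$

Now use $\mathbb P(Z>0)\ge1/\mathbb EZ^2$ and (6). If $Z>0$, the subspace contains a unit vector within $\delta$ of $\mathscr M$. The bound does not depend on $\delta$, so we let $\delta\downarrow0$ and use compactness. □

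At $\ell=d$ the series $\sum\kappa_i\mu_i$ diverges logarithmically, and a finer argument is needed.

## 4 Solvability Analysis

We return to the surface $\mathscr M$ of Section 2. Fix $K\ge1$. A constant $\gamma=\gamma(K)\in(0,1]$ will be chosen in Lemma 4.3. We assume:

i) $\max\{d,\ n\log n\}\le\ell\le N$.

ii) $ms_1^2\le K$ and $\Delta\ge e^{-N}$.

iii) $\|H\|^2\log(eN/\ell)\le\gamma\ell^2$.

iv) $\omega^2\ell N\le K$.

Condition iv) allows $A_0=0$. It also describes the scale obtained when $A_0$ is standard Gaussian and the coefficients $c_i$ are of order one.

Below, $C$ and $c$ denote positive constants depending only on $K$. The integer $n$ is large, and $o(1)$ is uniform under i)–iv). Since $rs_1^2\ge1$, conditions i) and ii) give

$$m\le Kn,\qquad k\ge\frac{r(m-1)}2\ge\frac N{4K},\qquad\frac{\ell^2}N\ge\frac{\log^2n}K. \tag{8}$$

We take $\delta=e^{-3N}$.

### 4.1 Preliminary Lemmas

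We use the following consequence of the logarithmic Sobolev inequality on the special orthogonal groups.

**Lemma 4.1** [11, Chapter 5] *Let $m\ge n\ge3$. Let $F$ be $L$-Lipschitz on $SO(m)\times SO(n)$ for the distance $(\|U-U'\|^2+\|V-V'\|^2)^{1/2}$. Under Haar measure,*

$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C_0\lambda^2L^2/n\quad\text{for all real }\lambda,$$

*where $C_0$ is an absolute constant.*

**Lemma 4.2** *For $0\le i\le N$, we have $w_i\le k/N+C\sqrt{\ell(i+1)}/N$.*

**Proof:** By homogeneity we may take $X=\Sigma$ and $Y=U\Sigma V^T$, with $U,V$ Haar distributed. The vector $U^TXV$ has mean zero and covariance $I/N$. Hence

$$\mathbb E\tau=0,\qquad\mathbb E\eta=\frac{d-1}N,\qquad\mathbb E[h\tau]=\frac{\langle H(\Sigma),\Sigma\rangle}N=0.$$

Both $\tau$ and $\sqrt\eta$ are $\sqrt2s_1$-Lipschitz. For $\sqrt\eta$, note that it is the length of the projection of $U^TXV$ on a fixed subspace. Also $s_1^2/n\le K/N$.

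For $i\ge1$, Lemma 4.1 gives $\mu_{2i}\le(Ci/N)^{2i}$, and Lemma 3.1 gives $\mu_i\ge\bar\mu_i\ge(i/3eN)^i$. By Jensen's inequality, the relative entropy of $\mathbb E_i$ with respect to $\mathbb E$ is at most

$$D_i:=\log(\mu_{2i}/\mu_i^2)\le Ci.$$

For an $L$-Lipschitz function $F$, the entropy inequality gives $\lambda(\mathbb E_iF-\mathbb EF)\le D_i+C_0\lambda^2L^2/n$. Optimizing over $\lambda$, we obtain

$$|\mathbb E_iF-\mathbb EF|\le CL\sqrt{i/n}. \tag{9}$$

This also holds trivially for $i=0$.

Apply (9) to $\sqrt\eta$, whose variance is at most $C/N$. This gives

$$\mathbb E_i\eta\ge(\mathbb E_i\sqrt\eta)^2\ge\frac dN-\frac CN-\frac{C\sqrt{di}}N. \tag{10}$$

It remains to bound the term containing $h$. Let $E$ run through an orthonormal basis of the skew-symmetric matrices of order $m$, so that $\sum E^2=-\frac{m-1}2I$. Let $D_E$ be the derivative along $U\mapsto e^{tE}U$. Then $\sum D_E^2h=-\frac{m-1}2h$, and integration by parts gives

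$$\frac{m-1}2\,\mathbb E[h\tau^{2i+1}]=(2i+1)\,\mathbb E[\Theta\tau^{2i}], \tag{11}$$

where, with $H=H(Y)$,

$$\Theta=\sum_ED_Eh\,D_E\tau=\tfrac12\big[\mathrm{tr}(HX^TXY^T)-\mathrm{tr}(HX^TYX^T)\big].$$

The case $i=0$ of (11) shows that $\mathbb E\Theta=0$. Each trace contains $U$ twice, $V$ twice, one factor $H(\Sigma)$ and three factors of spectral norm $s_1$. So $\Theta$ is $3s_1^3\|H\|$-Lipschitz. By (9), (11) and $\|H\|\le\ell$,

$$\frac{|\mathbb E_i(h\tau)|}{2i+1}\le\frac{Cs_1^3\|H\|}{m}\sqrt{\frac in}\le\frac{C\ell\sqrt i}{N^{3/2}}\le\frac{C\sqrt{\ell i}}N.$$

Combining this with (10) proves the lemma. □

The next lemma is the main estimate.

**Lemma 4.3** *If $\gamma$ is small enough in terms of $K$, then*

$$\mathbb Ef(\tau')\le1+o(1),\qquad\mathbb E[f(\tau')\tau'^2]=o(1),\qquad\mathbb E[f(\tau')\mathbf 1_{\tau'\ge1/2}]\le e^{-c\ell^2/N}.$$

**Proof:** Put $t_i=\kappa_i\mu_i$. By (5) and (7),

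$$t_0=1,\qquad t_{i+1}=\frac{2i+1}{2i+2}\,\rho_i\,t_i,\qquad\rho_i:=\frac{q+2i}{k+2i+1}\,w_i.$$

By Lemma 4.2 and (8), there is a constant $C_1=C_1(K)$ such that

$$\rho_i\le1-\frac\ell N\Big(1-C_1\sqrt{\frac{i+1}\ell}\Big),\qquad i<\ell. \tag{12}$$

Choose $c_1>0$ so small that $C_1\sqrt{c_1}\le1/2$, that $256Kc_1\le1$, and that Lemma 4.2 gives $w_i\le2$ for $i<c_1\ell$. Put

$$i_0=\lfloor\ell/\sqrt{\log n}\rfloor,\qquad i_1=\lfloor c_1\ell\rfloor,\qquad i_2=\lceil e^{5N^2}\rceil.$$

We treat four ranges of $i$.

*The range $i\le i_0$.* Here (12) gives $\rho_i\le x$, where $x=1-(1-o(1))\ell/N$. The products $\prod_{j<i}\frac{2j+1}{2j+2}$ are the Taylor coefficients of $(1-x)^{-1/2}$. Together with (6), this gives

$$\sum_{i\le i_0}t_i\le(1+o(1))\sqrt{N/\ell}=(1+o(1))B. \tag{13}$$

*The range $i_0\le i\le i_1$.* Here $t_i\le e^{-i\ell/(2N)}$ by (12). By (8), $i_0\ell/N\ge c\log^{3/2}n$. So the sum over this range is $o(1)$.

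*The range $i_1\le i\le i_2$.* Completing the square gives

$$-\eta+\frac{h\tau}{2i+1}\le\frac{\|H\|^2\tau^2}{4(2i+1)^2}.$$

Since $\mathbb E_i\tau^2=\mu_{i+1}/\mu_i$, it follows from (7) that

$$w_i\le1+\alpha_iw_i,\qquad\alpha_i:=\frac{\|H\|^2}{4(2i+1)(k+2i+1)}.$$

By iii) and (8), for every $i\ge i_1$,

$$\alpha_i\le C\gamma,\qquad\sum_{j\ge i_1}\alpha_j\le\frac{C\|H\|^2}k\log\frac{eN}\ell\le\frac{C\gamma\ell^2}N.$$

Choose $\gamma$ so that $\alpha_i\le1/2$ and the sum is at most $c_1\ell^2/(16N)$. Then $w_i\le\min\{2,e^{2\alpha_i}\}$ for all $i\ge i_1$.

Using $q\le k$ and $(x/(x+1))^2\le x/(x+2)$, we get

$$t_i\le t_{i_1}\sqrt{\frac{2i_1+1}{2i+1}}\sqrt{\frac{k+2i_1}{k+2i}}\ e^{c_1\ell^2/(8N)}\le\frac{2N}i\,e^{-c_1\ell^2/(4N)}.$$

Since $\log i_2\le6N^2$, (8) shows that the sum over this range is at most $e^{-c\ell^2/N}$.

*The range $i>i_2$.* Here we use the smoothing. We have

$$\frac{\kappa_{i+1}\bar\mu_{i+1}}{\kappa_i\bar\mu_i}\le1-\frac\ell{N+2i}\le\Big(\frac{N+2i}{N+2i+2}\Big)^2,$$

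so $\kappa_i\bar\mu_i\le N^2/(4i^2)$. By Lemma 3.1,

$$\sum_{i>i_2}\kappa_i\mu_i'\le(3/\delta)^NN^2/i_2\le e^{-N}.$$

Since $\mu_i'\le\mu_i$, the four ranges together show that

$$\sum_{i\ge i_0}\kappa_i\mu_i'=o(1),\qquad\sum_{i\ge i_1}\kappa_i\mu_i'\le e^{-c\ell^2/N}. \tag{14}$$

The first assertion follows from (13), (14) and $B\ge1$.

For the other two, note that $w_i\le2$ for all $i$. By (7) and (8),

$$\mu_{i+1}\le16K(i+1)\mu_i/N.$$

As $\mu'_{i+1}\le\mu'_i$, we obtain

$$\mathbb E[f(\tau')\tau'^2]\le\frac{16Ki_0}{NB}\sum_{i<i_0}t_i+\frac1B\sum_{i\ge i_0}\kappa_i\mu_i'=o(1).$$

Finally, for $i<i_1$,

$$\mathbb E[\tau'^{\,2i}\mathbf 1_{\tau'\ge1/2}]\le4^{i_1}\mu_{i+i_1}\le(128Kc_1)^{i_1}\mu_i\le2^{-i_1}\mu_i.$$

Sum these bounds with weights $\kappa_i/B$ and use (14) for $i\ge i_1$. Since $\ell\ge\ell^2/N$, the third assertion follows. □

We next pass from points near $\mathscr M$ to exact solutions. Let $y$ be a unit vector within $\delta$ of $\mathscr M$. Let $Y$ be a nearest point of $\mathscr M$, chosen measurably, and let $P$ be the projector on the $d$-dimensional normal space at $Y$. Put $\varepsilon=N^{-3}$. We call a linear subspace *good at $y$* if it contains a $d$-dimensional subspace $\mathscr L_1$ on which $\|Pv\|\ge\varepsilon\|v\|$.

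**Lemma 4.4** *If $\mathscr L$ is good at $y$, then $y+\mathscr L$ contains a point of $\mathscr M$ within distance $1/20$ of $y$.*

**Proof:** We may assume $Y=\Sigma$. The projector $\Pi$ on the tangent space along $\mathscr L_1$ has norm at most $2/\varepsilon$. For a tangent vector $T$, choose $\Omega,\Omega'$ as in (3) and write

$$e^{\Omega}\Sigma e^{-\Omega'}=\Sigma+T+\psi(T).$$

Taylor's formula gives $\|\psi(T)\|\le\frac12(\|\Omega\|+\|\Omega'\|)^2\le4\|T\|^2/\Delta^2$.

By ii), $64\delta\le\varepsilon^2\Delta^2$. Hence the continuous map $T\mapsto\Pi(y-\Sigma-\psi(T))$ sends the ball of radius $4\delta/\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $T$. Then $\Sigma+T+\psi(T)$ lies in $\mathscr M\cap(y+\mathscr L_1)$, at distance $O(\delta/\varepsilon)$ from $y$. □

**Lemma 4.5** *Let $a\le1/2$ and $x\in S_a$, and let $y$ be as above. Conditionally on $Qx=y$, the direction space of $Q\mathscr A_a$ is good at $y$ with probability $1-o(1)$.*

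**Proof:** The direction space contains a uniformly distributed $(d-1)$-dimensional subspace $\mathscr T$ of $y^\perp$, tangent to $QS_a$. It also contains the unit vector $\mathbf e$ pointing from the center of $QS_a$ to $y$. We have $\mathbf e\perp\mathscr T$ and $\langle\mathbf e,y\rangle=\sqrt{1-a^2}$. Take $\mathscr L_1=\mathrm{span}(\mathbf e)\oplus\mathscr T$.

A rotation taking $y$ to $Y$ changes the singular values of $P|_{\mathscr L_1}$ by at most $\delta$. After this rotation, $P|_{\mathscr L_1}$ has the matrix

$$\begin{bmatrix}\sqrt{1-a^2}&0\\ \mathbf b&W\end{bmatrix},\qquad\|\mathbf b\|\le a,$$

where $W$ is a square corner of order $d-1$ of a Haar orthogonal matrix of order $N-1$. The smallest singular value of this matrix is at least $\sigma_{\min}(W)/3$.

Represent $\mathscr T$ as the range of a Gaussian $(N-1)\times(d-1)$ matrix $G$ with top square block $G_1$. Then $\sigma_{\min}(W)\ge\sigma_{\min}(G_1)/\|G\|_2$. We have $\|G\|_2\le3\sqrt N$ with probability $1-o(1)$, and $\mathbb P(\sigma_{\min}(G_1)\le t)\le Ct\sqrt d$ by [6]. So $\sigma_{\min}(W)\ge N^{-2}$ with probability $1-o(1)$. Since $N^{-2}/3-\delta\ge\varepsilon$, the lemma follows. □

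### 4.2 Existence of Solutions

**Theorem 4.6** *For every $K\ge1$ there are $\gamma,c>0$ with the following property. Under i)–iv), with probability tending to one as $n\to\infty$, the Gaussian ISVP has at least $\exp(c\ell^2/mn)$ real solutions whose matrices $A(\mathbf c)$ have mutual distances at least $1/4$. If $\ell=d$, all solutions are almost surely regular.*

**Proof:** The variable $a^2$ is distributed as $\omega^2\chi^2_{N-\ell}$. By iv), $a^2\le2K/\ell$ with probability $1-o(1)$. We condition on such a value of $a$.

The inner product of two independent uniform points of $S_a$ is $a^2+(1-a^2)u$, where $u$ has density $p_\ell$. Therefore, for $|t|<1$,

$$\frac{\nu_a(t)}{p_\ell(t)}=(1-a^2)^{-(\ell-2)}\Big(1-\frac{2a^2}{1+t}\Big)_+^{(\ell-3)/2}\le e^{a^2+\ell a^4+\ell a^2|t|}\le1+C\Big(|t|+\frac1\ell\Big). \tag{15}$$

By Lemmas 3.2 and 4.3, (15) and the Cauchy–Schwarz inequality,

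$$\mathbb EZ^2\le\Big(1+\frac C\ell\Big)\mathbb Ef(\tau')+C\big(\mathbb Ef(\tau')\cdot\mathbb E[f(\tau')\tau'^2]\big)^{1/2}\le1+o(1).$$

Since $\mathbb EZ=1$, it follows that $Z\to1$ in probability.

Let $\mathscr G$ be the set of $x\in S_a$ such that $\varphi(Qx)>0$ and the direction space of $\mathscr A$ is good at $Qx$. By Lemma 4.5, the part of $Z$ coming from outside $\mathscr G$ has expectation $o(1)$. Hence, with probability $1-o(1)$,

$$\int_{\mathscr G}\varphi(Qx)\,dx\ge\frac12. \tag{16}$$

By Lemma 4.4, each point of $Q\mathscr G$ lies within $1/20$ of $\mathscr A\cap\mathscr M$. In particular, the ISVP is solvable.

To count solutions, choose a maximal subset of $\mathscr A\cap\mathscr M$ with mutual distances at least $1/4$, and let $\mathcal N$ be its size. Then $\mathscr G$ can be divided into $\mathcal N$ parts of diameter at most $3/5$. Within each part, $\langle x,y\rangle\ge1/2$. By (16) and the Cauchy–Schwarz inequality,

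$$\frac1{4\mathcal N}\le\iint\varphi(Qx)\varphi(Qy)\,\mathbf 1_{\langle x,y\rangle\ge1/2}\,dx\,dy.$$

By Lemmas 3.2 and 4.3 and (15), the right side has expectation at most $Ce^{-c\ell^2/N}$. Markov's inequality gives the stated number of solutions after decreasing $c$. Regularity follows from Lemma 2.2. □

**Remark 4.7** Condition iii) cannot simply be deleted. Let $\bar{\boldsymbol\sigma}$ be the expected list of singular values of a standard Gaussian matrix $G$. Gaussian concentration gives $\|\boldsymbol\sigma(G)-\bar{\boldsymbol\sigma}\|\le\sqrt n+t$ with probability at least $1-e^{-t^2/2}$.

Take $A_0=0$ and $\ell\ge n$, and apply a union bound over a $1/N$-net of $\mathbb S^{\ell-1}$. With high probability, every attainable list makes an angle $O(\sqrt{\ell\log N/N})$ with $\bar{\boldsymbol\sigma}$. For example, if $m=n$ and $\ell=\lceil n\log n\rceil$, a list of $n$ distinct, nearly equal values is unattainable, although $d=n$.

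## 5 Examples

In this section the model is Gaussian and satisfies iv). "With high probability" refers to $n\to\infty$.

**Corollary 5.1** *Fix $K'\ge1$. Consider multiplicities with $r\ge m/K'$ and $d\ge n\log n$, excluding the case $m=n=r$, $n_p=1$. Among the normalized lists with these multiplicities there is a nonempty open set, containing the balanced list, for which the following holds. The ISVP is almost surely unsolvable for $\ell<d$, and it is solvable with high probability for $\ell=d$.*

**Proof:** By Lemma 2.1, the balanced list satisfies ii) and iii) with strict inequalities when $K\ge49K'$. Apply Lemma 2.2 and Theorem 4.6. □

For instance, take one positive value of multiplicity $b$ and all others positive and simple, with $n<m\le K'n$. Then $d=n+b(b-1)/2$, and the corollary applies as soon as $b\ge1+\sqrt{2n\log n}$.

When the positive values are all equal, $H=0$ automatically and no condition on the values remains.

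**Corollary 5.2** *Let $m/K'\le r\le n\le m$ and $d=r(r+1)/2+(m-r)(n-r)$. With high probability, the span of $d$ independent standard Gaussian $m\times n$ matrices contains at least $e^{cn^2}$ partial isometries of rank $r$, where $c=c(K')>0$. The span of $d-1$ such matrices almost surely contains none.*

**Proof:** Take $A_0=0$ and $s_1=r^{-1/2}$. Since $d\ge r^2/2\ge cN$, conditions i)–iv) hold for large $n$. Apply Theorem 4.6 and Lemma 2.2, and rescale. □

For $m=n=r$ this is the threshold $n(n+1)/2$ for orthogonal matrices.

Suppose now that $p$ is fixed and that $m/n$ and all $n_j/n$ converge to positive limits. Then $d/N$ has a positive limit. By (4), $\|H\|/d$ converges locally uniformly to a continuous function of the ratios $s_j/s_1$, and this function vanishes at the limiting balanced list. So the threshold is exactly $d$ on an open set of ratios that does not depend on $n$.

As an example, take $m=n$ and two values, each of multiplicity $n/2$. Then $d=n(n+2)/4$. With $s_1^2:s_2^2=(1+u):(1-u)$,

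$$\log\mathcal V=\frac{n^2}4\log u+\frac{n(n-2)}{16}\log(1-u^2)+\text{const}.$$

The maximum is at $u^2=2n/(3n-2)$. Hence $n(n+2)/4$ parameters are necessary, and sufficient with high probability, for all ratios $s_1/s_2$ in a fixed interval about $\sqrt3+\sqrt2$.

## 6 Concluding Remarks

For nearly balanced lists satisfying i)–iv), the number of conditions is the exact solvability threshold of the Gaussian ISVP. At the threshold, the existence and regularity that local Newton-type methods assume hold with high probability, even though the data are not generated from a known solution.

Three questions remain. First, for $d<n\log n$, Theorem 3.4 gives a probability bound when $\ell>d$, but our argument does not reach $\ell=d$. Second, the constant $\gamma$ is not optimized, and we do not determine the exact boundary of the set of solvable lists. Third, the proof gives no efficient way to find one of the solutions.
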